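\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MIX}{\mathrm{MIX}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Approximation Threshold of\\ Dissimilarity Hierarchical Clustering on Separable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

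\begin{abstract}
We determine how well the dissimilarity objective for Hierarchical Clustering can be approximated on \emph{separable} graphs, those that fall into pieces of $o(n)$ vertices once an $o(1)$ fraction of the edge weight is deleted. There is a computable constant $\alpha^*$, defined as the gap of a semidefinite program, such that a randomized polynomial time algorithm achieves ratio $\alpha^*-\eps$ on these graphs, while ratio $\alpha^*+\eps$ is hard under the Unique Games Conjecture. The hardness holds for unweighted graphs, and the five-cycle already shows that $\alpha^*<0.966$; the previously published hardness factor was $0.9967$. For arbitrary graphs, $\alpha^*$ is the exact threshold for approximating the optimum of many disjoint copies. We leave open whether ratio $\alpha^*-\eps$ is achievable on a single arbitrary graph.
\end{abstract}

\section{Introduction}

A Hierarchical Clustering (HC) of $n$ items is a rooted binary tree with the items as its leaves. Dasgupta~\cite{Das16} made the choice of a tree into an optimization problem, by charging each pair of items according to the size of the smallest cluster that contains both. His cost function and its two maximization variants~\cite{MW17,CKMM19} have since been studied with the tools developed for cut problems. For Max-Cut, and for every constraint satisfaction problem (CSP) over a fixed alphabet, those tools give an algorithm that is optimal under Khot's Unique Games Conjecture (UGC)~\cite{GW95,Kho02,KKMO07,Rag08}. For the HC objectives, the algorithms and the hardness results have remained far apart. This paper makes them meet for the dissimilarity objective, on graphs that contain no large well-connected part.

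\subsection{Dissimilarity Hierarchical Clustering}

The input is a graph $G=(V,E,w)$ on $n$ vertices, where $w_{ij}\ge0$ measures how dissimilar $i$ and $j$ are. Let $T_{i,j}$ be the set of leaves below the lowest common ancestor of $i$ and $j$ in a tree $T$. Scaling the weights to sum to one, the objective of Cohen-Addad et al.~\cite{CKMM19} is
\begin{equation}\label{eq:obj}
\OPT(G)=\max_{\text{binary trees }T}\ \sum_{\{i,j\}\in E}w_{ij}\,\frac{|T_{i,j}|}{n}.
\end{equation}

A random tree gives a $\frac23$-approximation. Charikar, Chatziafratis and Niazadeh~\cite{CCN19} passed this bound with ratio $0.667$, and later algorithms reach $0.716$~\cite{RS21} and $0.74$~\cite{NYA21}. Dense instances have an approximation scheme~\cite{VCC21}. In the other direction, Chatziafratis, Gupta and Lee~\cite{CGL20} proved that a factor of $\frac{9159}{9189}\approx0.9967$ is $\mathbf{UGC}$-hard, by stacking many independent cuts in the Max-Cut instances of~\cite{KKMO07}.

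Two features keep~\eqref{eq:obj} outside Raghavendra's theorem for CSPs~\cite{Rag08}. A vertex has unboundedly many possible positions in a tree, as in ordering and phylogenetic CSPs~\cite{GHMRC11,CM23}. More seriously, the payoff of an edge depends on the positions of \emph{all} the vertices, through the cluster sizes. Global terms of this kind are a known obstacle. For CSPs with cardinality constraints, Raghavendra and Tan~\cite{RT12} turn integrality gaps into dictatorship tests but not into hardness, and the reduction of Ghoshal and Lee~\cite{GL23} assumes the Small-Set Expansion Hypothesis and loses a factor.

\subsection{A Threshold for Separable Graphs}

\begin{definition}
A graph is \emph{$\delta$-separable} if deleting edges of total weight at most $\delta$ leaves connected components of at most $\delta n$ vertices each.
\end{definition}

This class has a description in terms of the objective itself. If some tree has value $\kappa$, then deleting the edges with $|T_{i,j}|>\sqrt\kappa\,n$ shows that the graph is $\sqrt\kappa$-separable. Conversely, a $\delta$-separable graph has a tree of value at most $2\delta$. So the $o(1)$-separable graphs are exactly those whose \emph{worst} tree has value $o(1)$.

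\begin{theorem}\label{th:main}
There is a constant $\alpha^*$, computable to any precision, such that for every fixed $\eps>0$:
\begin{itemize}
\item[a)] A randomized polynomial time algorithm finds, in every $\delta$-separable weighted graph $G$, a tree of expected value at least $\big(\alpha^*-\eps-O(\sqrt\delta\log\frac2\delta)\big)\OPT(G)$.
\item[b)] Approximating $\OPT(G)$ within a factor of $\alpha^*+\eps$ is $\mathbf{UGC}$-hard, even for unweighted graphs whose components have at most $\sqrt n$ vertices.
\end{itemize}
\end{theorem}

A proof of the UGC has been announced~\cite{OAI26}. Given that result, every $\mathbf{UGC}$-hardness statement here is an $\mathbf{NP}$-hardness statement.

We have no closed form for $\alpha^*$. However, each finite gap instance for our relaxation gives an explicit hardness factor, and a five-vertex graph already improves on~\cite{CGL20}.

\begin{theorem}\label{th:c5}
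$\alpha^*\le\frac{23}{35-5\sqrt5}<0.966$.
\end{theorem}

The same constant is a threshold for arbitrary graphs if their value is amortized. Let $kG$ be the disjoint union of $k$ copies of $G$, with the weights scaled to sum to one.

\begin{theorem}\label{th:copies}
For every weighted graph $G$, the limit $\lim_{k\to\infty}\OPT(kG)$ exists. For every fixed $\eps>0$, it can be approximated within a factor of $\alpha^*-\eps$ in polynomial time, and a factor of $\alpha^*+\eps$ is $\mathbf{UGC}$-hard.
\end{theorem}

We do not determine the threshold of $\OPT(G)$ on all graphs. Theorem~\ref{th:main} shows that it is at most $\alpha^*$ under the UGC, and it limits how a smaller value could be proved. Unless Unique Games has a randomized polynomial time algorithm, no reduction from it can go below $\alpha^*$ if its NO case survives taking disjoint copies. This covers every soundness proof that rests on a convex lower bound for the weight induced by a set of given density, as the proof in~\cite{CGL20} does.

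\paragraph{Approach:} We compare the semidefinite program with the best \emph{mixture}: a distribution over placements of the vertices in one fixed tree, with cluster sizes measured in expectation. Mixtures are what a long code reduction allows in the NO case, because different vertices of the unique game may follow strategies with different cluster sizes. They are also what an algorithm can realize on a separable graph, by sampling each piece independently. The ingredients are tree sketches as in~\cite{VCC21}, the variable folding of Raghavendra and Steurer~\cite{RS09}, and Raghavendra's dictatorship test~\cite{Rag08}. We give proofs of the versions we need, which track edge statistics and cluster sizes together. The only analytic result that we quote is the invariance principle.

\section{A Relaxation for Dissimilarity Hierarchical Clustering}\label{sec:relax}

It is convenient to allow vertex masses and loops. An \emph{instance} is a triple $G=(V,w,\mu)$, where $w$ is a symmetric probability distribution on $V\times V$ and $\mu$ is a probability distribution on $V$. The pairs in the support of $w$ are its \emph{edges}. In a loopless instance, the value of a tree $T$ is $\E_{(i,j)\sim w}\,\mu(T_{i,j})$. Objective~\eqref{eq:obj} is the case of uniform $\mu$.

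\paragraph{Skeletons and Profiles:} A \emph{skeleton} is a rooted binary tree $S$ whose leaves form a set $L$ of \emph{labels}. We write $S_{a,b}$ for the set of labels below the lowest common ancestor of $a$ and $b$. A \emph{profile} is a pair $(X,m)$ of probability distributions on $L\times L$ and on $L$, and its value is
\[
F_S(X,m)=\sum_{a\ne b}X(a,b)\,m(S_{a,b}).
\]
The \emph{distance} between two profiles is $\|X-X'\|_1+\|m-m'\|_1$. The function $F_S$ is $1$-Lipschitz for this distance.

The profile of a labeling $x:V\to L$ is given by $X(a,b)=\Pr_{(i,j)\sim w}[x_i=a,x_j=b]$ and $m(a)=\mu(x^{-1}(a))$. In a loopless instance, a labeling yields a tree of value at least $F_S(X,m)$: replace each leaf $a$ by any binary tree on $x^{-1}(a)$, remove empty subtrees, and suppress nodes with one child. Conversely, every tree is a skeleton for the identity labeling.

A \emph{mixture} is a distribution over labelings, and its profile is the average of their profiles. Let $P_L(G)$ be the convex set of profiles of mixtures.

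\paragraph{Vector Solutions:} A \emph{vector solution} consists of a unit vector $\bv_0$ and vectors $\bv_{i,a}$, for $i\in V$ and $a\in L$, such that
\begin{align}
\textstyle\sum_a\bv_{i,a}=\bv_0,\qquad \ip{\bv_{i,a}}{\bv_{i,b}}&=0 &&\text{for all $i$ and all $a\ne b$,}\label{eq:vertex}\\
\ip{\bv_{i,a}}{\bv_{j,b}}&\ge0 &&\text{for all edges $(i,j)$ and all $a,b$.}\label{eq:edge}
\end{align}
Then $p_i(a)=\|\bv_{i,a}\|^2=\ip{\bv_{i,a}}{\bv_0}$ is a distribution on $L$. For each edge, $p_{ij}(a,b)=\ip{\bv_{i,a}}{\bv_{j,b}}$ is a distribution on $L\times L$ with marginals $p_i$ and $p_j$. The centered vectors $\bu_{i,a}=\bv_{i,a}-p_i(a)\bv_0$ are orthogonal to $\bv_0$.

The profile of the solution is $(\E_{(i,j)\sim w}\,p_{ij},\ \E_{i\sim\mu}\,p_i)$, and $Q_L(G)$ is the set of these profiles. A labeling is a one-dimensional vector solution and Gram matrices can be averaged, so $P_L(G)\subseteq Q_L(G)$.

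\begin{definition}
With suprema over all skeletons $S$, let
\[
\MIX(G)=\sup_S\max_{P_L(G)}F_S,\qquad
\SDP(G)=\sup_S\max_{Q_L(G)}F_S,\qquad
\alpha^*=\inf_{G\text{ loopless}}\frac{\MIX(G)}{\SDP(G)}.
\]
\end{definition}

For loopless $G$ we have
\begin{equation}\label{eq:chain}
\tfrac12\le\OPT(G)\le\MIX(G)\le\SDP(G)\le1,
\end{equation}
where the first inequality comes from placing a maximum cut at the root. A loop satisfies~\eqref{eq:edge} automatically and contributes only to the diagonal of $X$. Adding loops therefore scales $\MIX$ and $\SDP$ by the same factor, and $\MIX(G)\ge\alpha^*\SDP(G)$ holds for instances with loops as well.

\begin{remark}
Mixtures can be strictly better than trees. Give the vertices of a triangle the masses $\frac23,\frac16,\frac16$, and give the opposite edges the weights $\frac19,\frac49,\frac49$. All three trees have value $\frac{25}{27}$. Now take the balanced skeleton with four leaves. Put the first vertex on a random side of the root, and the other two vertices on the two leaves of the other side. This mixture has value $\frac89+\frac19\cdot\frac12=\frac{17}{18}$.
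\end{remark}

The next lemma, a version of the tree sketches of~\cite{VCC21}, shows that skeletons of constant size suffice.

\begin{lemma}\label{lem:coarse}
For every $\eps\in(0,1)$ there is $q(\eps)=O(\eps^{-2})$ such that allowing only skeletons with at most $q(\eps)$ leaves decreases each of $\MIX(G)$ and $\SDP(G)$ by at most $\eps$, for every instance $G$.
\end{lemma}

\begin{proof}
A map $\pi:L\to L'$ pushes $P_L(G)$ forward into $P_{L'}(G)$. It also pushes $Q_L(G)$ into $Q_{L'}(G)$, by adding up the vectors of merged labels. So, given $S$ and $(X,m)$, it suffices to find a small skeleton $S'$ and a map $\pi$ that loses at most $\eps$ in value.

Let $\eta=\eps/4$ and $k=\lceil2/\eps\rceil$. In left-to-right order, give the leaves consecutive half-open subintervals of $[0,1)$ of lengths $m(a)$. Mark a leaf if its subinterval contains a multiple of $\eta$. There are between $1$ and $\lceil1/\eta\rceil$ marked leaves, and every run of consecutive unmarked leaves has mass at most $\eta$.

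Let $R$ be the union of the paths from the root to the marked leaves. Call a node of $R$ \emph{special} if it is a marked leaf or has both children in $R$. Assign every other node of $R$ to the first special node below it. For a special node $s$, let $L_s$ be the set of leaves below $s$. Let $H_s$ be the set of leaves in the subtrees that hang off $R$ at the nodes assigned to $s$. The set $H_s$ consists of at most two runs of unmarked leaves, one on each side of $L_s$, so $m(H_s)\le2\eta$.

To form $S'$, take the binary tree on the special nodes. Above each special node $s$, insert a path of $k$ nodes, each with one new leaf attached. This tree has $O(\eps^{-2})$ leaves. Let $\pi$ fix the marked leaves, and let it send each leaf of $H_s$ independently to a uniformly random one of the $k$ new leaves of $s$.

Consider labels $a\ne b$. If their lowest common ancestor is special, then it is also the lowest common ancestor of $\pi(a)$ and $\pi(b)$, and its mass is unchanged. Otherwise there is a special node $s$ such that $S_{a,b}\subseteq H_s\cup L_s$ and at least one of $a,b$ lies in $H_s$. With probability at least $1-1/k$ we have $\pi(a)\ne\pi(b)$. In that case their lowest common ancestor lies on the path inserted above $s$, so its mass is at least $m(L_s)\ge m(S_{a,b})-2\eta$. The expected loss is at most $2\eta+1/k\le\eps$.
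\end{proof}

\begin{lemma}\label{lem:solve}
For fixed $\eps$, a skeleton with at most $q(\eps)$ leaves and a vector solution of value at least $\SDP(G)-3\eps$ can be found in polynomial time.\footnote{As usual, we ignore the arbitrarily small numerical errors in solving semidefinite programs and sampling Gaussians.}
\end{lemma}

\begin{proof}
Try every such skeleton $S$ and every $m^0$ in an $\eps$-net of the distributions on $L$. Maximizing $F_S(X,m^0)$ over $(X,m)\in Q_L(G)$ subject to $\|m-m^0\|_1\le\eps$ is a semidefinite program. Return the best solution found. Lemma~\ref{lem:coarse} costs $\eps$, and passing to $m^0$ and back costs $2\eps$.
\end{proof}

\section{Approximation Algorithm for Separable Graphs}\label{sec:alg}

In this section we prove the following statement, which gives Theorem~\ref{th:main}(a) by~\eqref{eq:chain}. We also show that $\alpha^*$ is computable.

\begin{theorem}\label{th:alg}
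For every fixed $\eps>0$, a randomized polynomial time algorithm finds, in every $\delta$-separable graph $G$, a tree of expected value at least $\alpha^*\SDP(G)-\eps-O(\sqrt\delta\log\frac2\delta)$.
\end{theorem}

\noindent The algorithm uses the vectors to merge the vertices into a constant number of types, finds a good mixture of labelings of the types by enumeration, and samples from this mixture independently on the parts of a partition.

\paragraph{Folding the Instance:} The first step follows the method of~\cite{RS09}.

\begin{lemma}\label{lem:fold}
For all $q$ and $\eps\in(0,1)$ there is a computable $N$ with the following property. Given a loopless instance $G$ and a vector solution with $q$ labels and value $c$, one can find in expected polynomial time an instance $H$ on at most $N$ vertices and a map $\phi:V(G)\to V(H)$ such that:
\begin{itemize}
\item[a)] $\SDP(H)\ge c-\eps$.
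\item[b)] For every skeleton, composing a mixture for $H$ with $\phi$ gives a mixture for $G$ of at least the same value.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta=\eps/8$. Average the given Gram matrix, with weight $1-\eta$, and the Gram matrix of independent uniform labels, with weight $\eta$. This moves the profile by at most $4\eta$, and afterwards $p_{ij}(a,b)\ge\eta/q^2$ on every edge.

For a distribution $p$ on $L$, let $C(p)=\mathrm{diag}(p)-pp^\top$, and let $r_a(p)$ be column $a$ of $C(p)^{1/2}$. Call a matrix with $q$ orthonormal columns a \emph{frame}. We may identify $\bv_0^\perp$ with $\R^D$ for some $D\ge q$. The vectors $(\bu_{i,a})_a$ have Gram matrix $C(p_i)$, so there is a frame $U_i$ with
\begin{equation}\label{eq:frame}
\bv_{i,a}=p_i(a)\bv_0+U_i\,r_a(p_i).
\end{equation}
Conversely, for any distribution and any frame, the vectors~\eqref{eq:frame} satisfy~\eqref{eq:vertex}. We also have
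\begin{equation}\label{eq:pij}
p_{ij}(a,b)=p_i(a)p_j(b)+r_a(p_i)^\top(U_i^\top U_j)\,r_b(p_j).
\end{equation}
Choose $\gamma\le\eta$ so that~\eqref{eq:pij} changes by at most $\eta/q^2$ when $p_i$ and $p_j$ move by at most $\gamma$ in $\ell_1$ and $U_i^\top U_j$ moves by at most $\gamma$ in operator norm. Such a $\gamma$ can be computed from $q$ and $\eta$, because $\|C^{1/2}-C'^{1/2}\|\le\|C-C'\|^{1/2}$ for positive semidefinite matrices.

Let $B$ be a $d\times D$ matrix of independent Gaussians with mean $0$ and variance $1/d$. For all $i,j$,
\[
\E\,\big\|(BU_i)^\top BU_j-U_i^\top U_j\big\|_F^2\le 2q^2/d.
\]
Call an edge $(i,j)$ \emph{good} if this Frobenius norm is at most $\gamma/8$ for each of the pairs $(i,i)$, $(j,j)$ and $(i,j)$, and \emph{bad} otherwise. For $d=\lceil768q^2/(\gamma^2\eta)\rceil$, each edge is bad with probability at most $\eta/2$. We resample $B$ until the bad edges have weight at most $\eta$.

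Fix a $\gamma$-net of the distributions on $L$ and a $\gamma/8$-net of the $d\times q$ frames. Let $\phi(i)=(p_i',U_i')$, where $p_i'$ and $U_i'$ are the net points nearest to $p_i$ and $BU_i$. The number of possible types $\phi(i)$ depends only on $q$ and $\eps$. If $i$ is an endpoint of a good edge, then the singular values of $BU_i$ are within $\gamma/8$ of $1$, so $\|U_i'-BU_i\|\le\gamma/4$. Hence $\|U_i'^\top U_j'-U_i^\top U_j\|\le\gamma$ on every good edge.

The vertices of $H$ are the types, and the mass of a type is the mass of its preimage. A good edge $(i,j)$ gives its weight to $(\phi(i),\phi(j))$, and a bad edge gives its weight to the loop $(\phi(i),\phi(i))$. Give each type the vectors~\eqref{eq:frame}. On a good edge, every inner product has moved by at most $\eta/q^2$, so~\eqref{eq:edge} holds. The profile has moved by at most $\eta$ through the good edges, $2\eta$ through the bad edges, and $\eta$ through the masses. Together with the initial $4\eta$, this proves (a).

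For (b), composing with $\phi$ preserves $m$ and does not decrease any off-diagonal entry of $X$.
\end{proof}

\paragraph{From a Mixture to a Tree:} The \emph{defect} of a partition of $V$ is the probability, for independent $(i,j)\sim w$ and $l\sim\mu$, that $j$ lies outside the part of $i$ or that $l$ lies inside it.

\begin{lemma}\label{lem:glue}
Fix a mixture of value $c$ and a partition of $V$ with defect $\theta$. For each part, draw an independent labeling from the mixture and use it on that part. The resulting labeling has expected value at least $c-\theta$.
\end{lemma}

\begin{proof}
The value of a single labeling $y$ is $\Pr[y_i\ne y_j\text{ and }y_l\in S_{y_i,y_j}]$, over $(i,j)\sim w$ and $l\sim\mu$. The value of the mixture is
\[
\Pr[x_i\ne x_j\text{ and }x'_l\in S_{x_i,x_j}],
\]
where $x$ and $x'$ are independent samples from it. Suppose that $i$ and $j$ share a part and that $l$ lies in another part. Then the labels we give to $i,j,l$ have the same joint distribution as $(x_i,x_j,x'_l)$. The remaining triples have probability $\theta$.
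\end{proof}

\begin{lemma}\label{lem:partition}
Given a $\delta$-separable graph, one can sample in polynomial time a partition with expected defect $O(\sqrt\delta\log\frac2\delta)$.
\end{lemma}

\begin{proof}
Minimize $\delta'$ over unit vectors $\bz_i$ with nonnegative inner products, subject to
\[
\E_{(i,j)\sim w}\big[1-\ip{\bz_i}{\bz_j}\big]\le\delta'
\qquad\text{and}\qquad
\E_{l\sim\mu}\ip{\bz_i}{\bz_l}\le\delta'\quad\text{for all }i.
\]
Giving orthonormal vectors to the components in the definition of separability shows that $\delta'\le\delta$. The term $l=i$ shows that $\delta'\ge1/n$. Partition the vertices by $k=\lceil\log_{3/2}(2/\delta')\rceil$ independent random hyperplanes through the origin.

One hyperplane separates two vectors at angle $\psi$ with probability $\psi/\pi\le\sin(\psi/2)\le\sqrt{1-\cos\psi}$. By concavity, the expected weight of separated edges is at most $k\sqrt{\delta'}$. For each $i$, the vertices $l$ with $\ip{\bz_i}{\bz_l}>\frac12$ have mass at most $2\delta'$. Each other vertex shares the part of $i$ with probability at most $(2/3)^k\le\delta'$. The expected defect is thus at most $k\sqrt{\delta'}+3\delta'$.
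\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Lemmas~\ref{lem:solve} and~\ref{lem:fold} give an instance $H$ of constant size with $\SDP(H)\ge\SDP(G)-4\eps$. Enumerate the skeletons with at most $q(\eps)$ leaves. For each of them, $H$ has a constant number of labelings, so we can enumerate a net of mixtures that approximates every profile within $\eps$. By Lemma~\ref{lem:coarse}, the best mixture found has value at least
\[
\MIX(H)-2\eps\ \ge\ \alpha^*\SDP(H)-2\eps\ \ge\ \alpha^*\SDP(G)-6\eps.
\]
Compose it with $\phi$, apply Lemma~\ref{lem:glue} to the partition from Lemma~\ref{lem:partition}, and turn the resulting labeling into a tree. Rescaling $\eps$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:compute}
The constant $\alpha^*$ is computable to any precision.
\end{lemma}

\begin{proof}
Let $\eps$ be small, and let $G$ be a loopless instance with $\MIX(G)/\SDP(G)\le\alpha^*+\eps$. Lemmas~\ref{lem:solve} and~\ref{lem:fold} give an instance $H$, whose size is bounded by a computable function of $\eps$, with $\SDP(H)\ge\SDP(G)-4\eps$ and $\MIX(H)\le\MIX(G)$. Round its masses to a fine grid. Round its edge weights down to the grid and put the excess on a loop. Vector solutions stay feasible, and profiles move by at most $\eps$.

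We therefore have an explicit finite list of instances, one of which has $\SDP$ value at least $\frac12-O(\eps)$ and ratio at most $\alpha^*+O(\eps)$. No instance has ratio below $\alpha^*$. For each instance on the list, compute $\SDP$ and $\MIX$ within $O(\eps)$, as in Lemma~\ref{lem:solve} and the preceding proof. Output the smallest ratio among those whose computed $\SDP$ value is at least $\frac14$.
\end{proof}

\section{Inapproximability from Gap Instances}\label{sec:hard}

In this section we show that every gap between $\SDP$ and $\MIX$ is a hardness result.

\begin{theorem}\label{th:hard}
Fix a loopless instance $H$ and $\eps>0$. For unweighted simple graphs $G$ on $n$ vertices whose components have at most $\sqrt n$ vertices, it is $\mathbf{UGC}$-hard to tell the following cases apart:
\begin{itemize}
\item YES case: $\OPT(G)\ge\SDP(H)-\eps$.
\item NO case: $\OPT(G)\le\MIX(G)\le\MIX(H)+\eps$.
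\end{itemize}
\end{theorem}

\noindent In the NO case a solution chooses its own skeleton and cluster sizes, so there is no fixed payoff function to analyze. We show instead that every profile of $G$ with few labels is close to a profile in $P_{L'}(H)$, where $L'$ is its label set. We prove the theorem with $O(\eps)$ in place of $\eps$, for small $\eps$.

\paragraph{Unique Games and Invariance:} A unique game is a bipartite graph with sides $\mathcal A$ and $\mathcal B$, in which each edge $(s,t)$ carries a permutation $\pi_{st}$ of $[R]$. An assignment $\sigma$ satisfies the edge if $\sigma(t)=\pi_{st}(\sigma(s))$. The UGC states that for every $\beta>0$ there is an $R$ for which it is $\mathbf{NP}$-hard to decide whether the best assignment satisfies at least a $1-\beta$ fraction of the edges or at most a $\beta$ fraction. A \emph{random} $s\in\mathcal A$ or $t\in\mathcal B$ will mean the endpoint of a uniformly random edge.

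Let $\Omega$ be a finite probability space, and fix an orthonormal basis $(\chi_b)$ of its mean-zero functions. Every $h:\Omega^R\to\R$ is a polynomial in the variables $\chi_b(x_r)$, in which each monomial has at most one factor for each coordinate $r$. Let $h^{>d}$ be its part of degree above $d$. Its \emph{Gaussian version} $\tilde h$ is obtained by substituting independent standard Gaussians for the variables. The influence of coordinate $r$ is $\Inf_r(h)=\E\,\mathrm{Var}_{x_r}h$, which is convex in $h$.

The operator $T_{1-\eps}$ averages a function over resampling each coordinate independently with probability $\eps$. If $h=T_{1-\eps}f$ and $f$ has values in $[0,1]$, then
\begin{equation}\label{eq:smooth}
\|h^{>d}\|_2^2\le(1-\eps)^{2d}\quad\text{for all }d,
\end{equation}
and $\sum_r\Inf_r(h)\le\max_d d(1-\eps)^{2d}\le1/\eps$. We use the invariance principle of Mossel, O'Donnell and Oleszkiewicz~\cite{MOO10} in the following vector-valued form.

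\begin{lemma}[Isaksson and Mossel~\cite{IM12}]\label{lem:inv}
For every $\Omega$, $k$ and $\eps,\zeta>0$, there is $\tau>0$ such that the following holds for all $R$. Suppose that every component of $h:\Omega^R\to[0,1]^k$ satisfies~\eqref{eq:smooth} and has all influences at most $\tau$. Then $|\E\Psi(h)-\E\Psi(\tilde h)|\le\zeta$ for every $1$-Lipschitz function $\Psi:\R^k\to\R$.
\end{lemma}

\paragraph{The Reduction:} Let $H=(V,w,\mu)$ and $k=q(\eps)$. By Lemma~\ref{lem:coarse}, there are a skeleton $S$ with label set $L$, where $|L|\le k$, and a vector solution whose profile $(X,m)$ satisfies $F_S(X,m)\ge\SDP(H)-\eps$.

Let $\zeta=\eps/k^2$. Choose $\tau\le1$ so that Lemma~\ref{lem:inv} applies, with up to $2k$ components, to each of the finitely many spaces $(L,p_i)$ and $(L\times L,p_{ij})$, with atoms of probability zero removed. Take a unique game with
\[
\beta=\frac{\eps^2\tau^2}{4k|V|}.
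\]
For $x\in L^R$ and a permutation $\pi$, define $x^\pi$ by $(x^\pi)_{\pi(r)}=x_r$. We build an instance $G_1$ on the vertex set $\mathcal B\times V\times L^R$.
\begin{itemize}
\item To sample a vertex, choose a random $t\in\mathcal B$, a vertex $i\sim\mu$ and $x\sim p_i^{\otimes R}$. Output $(t,i,x)$.
\item To sample an edge, choose a random $s\in\mathcal A$ and two independent uniform neighbors $t,t'$ of $s$. Choose $(i,j)\sim w$ and $(x,y)\sim p_{ij}^{\otimes R}$. Resample each coordinate of $x$ from $p_i$, and each coordinate of $y$ from $p_j$, independently with probability $\eps$. Output the pair $(t,i,x^{\pi_{st}})$, $(t',j,y^{\pi_{st'}})$.
\end{itemize}
The instance $G_1$ has polynomial size, and it is loopless because $H$ is.

\begin{lemma}\label{lem:yes}
If some assignment satisfies a $1-\beta$ fraction of the game, then $G_1$ has a labeling by $L$ of value at least $\SDP(H)-5\eps$.
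\end{lemma}

\begin{proof}
Let $\sigma$ be the assignment, and give $(t,i,x)$ the label $x_{\sigma(t)}$. The distribution of the labels is exactly $m$. When an edge is sampled, the pair $(x_{\sigma(s)},y_{\sigma(s)})$ has distribution $X$ before the resampling step. With probability at least $1-2\beta-2\eps$, both $(s,t)$ and $(s,t')$ are satisfied and neither entry of this pair is resampled. The two endpoints then receive these two labels. So the value is at least $F_S(X,m)-4\eps$.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that no assignment satisfies more than a $\beta$ fraction of the game, and let $|L'|\le k$. Then every profile in $P_{L'}(G_1)$ is within distance $7\eps$ of $P_{L'}(H)$.
\end{lemma}

\begin{proof}
By convexity it suffices to consider one labeling of $G_1$. Let $\Delta\subset\R^{L'}$ be the probability simplex, and let $f_{t,i}(x)\in\Delta$ be the indicator vector of the label of $(t,i,x)$. On the space $(L,p_i)^R$, define
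\[
g_{t,i}=T_{1-\eps}f_{t,i},\qquad g_{s,i}(x)=\E_t\,g_{t,i}(x^{\pi_{st}}),
\]
where $t$ ranges over the neighbors of $s$. These functions take values in $\Delta$, and their components satisfy~\eqref{eq:smooth}. The profile of the labeling is the average, over a random $s$, of the profiles
\[
X_s(a,b)=\E_{(i,j)\sim w}\ \E_{(x,y)\sim p_{ij}^{\otimes R}}\big[g_{s,i}(x)_a\,g_{s,j}(y)_b\big],
\qquad
m_s(a)=\E_{i\sim\mu}\ \E_{x\sim p_i^{\otimes R}}\big[g_{s,i}(x)_a\big].
\]
Call $s$ \emph{influential} if some component of some $g_{s,i}$ has a coordinate with influence above $\tau$.

We first show that a random $s$ is influential with probability at most $\eps$. For each influential $s$, let $\sigma(s)$ be such a coordinate. For each $t$, list the coordinates that have influence at least $\tau/2$ on some component of some $g_{t,i}$. This list has at most $2k|V|/(\eps\tau)$ entries. Let $\sigma(t)$ be a uniformly random entry, or an arbitrary label if the list is empty. By convexity of influence, for each influential $s$, the list of $t$ contains $\pi_{st}(\sigma(s))$ for at least a $\tau/2$ fraction of its neighbors $t$. If the influential vertices had probability above $\eps$, the expected fraction of satisfied edges would exceed
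\[
\eps\cdot\frac\tau2\cdot\frac{\eps\tau}{2k|V|}=\beta,
\]
contrary to the assumption.

Now fix an $s$ that is not influential. We construct a mixture for $H$ whose profile is close to $(X_s,m_s)$. Draw independent standard Gaussian vectors $Z_1,\dots,Z_R$ in $\bv_0^\perp$. In the polynomial of $g_{s,i}$, make the linear substitution
\[
\mathbf 1[x_r=c]-p_i(c)\ \longmapsto\ \ip{\bu_{i,c}}{Z_r}\qquad(c\in L,\ r\in[R]),
\]
and call the result $Y_i\in\R^{L'}$. Under $p_i$, the indicators of $c$ and $c'$ have covariance $\ip{\bu_{i,c}}{\bu_{i,c'}}$. So the substitution is a well-defined isometry, and $Y_i$ is distributed as the Gaussian version of $g_{s,i}$. Under $p_{ij}$, the indicators $\mathbf 1[x_r=c]$ and $\mathbf 1[y_r=c']$ have covariance $\ip{\bu_{i,c}}{\bu_{j,c'}}$. So for every edge of $H$, the pair $(Y_i,Y_j)$ is distributed as the Gaussian version of the function $(g_{s,i}(x),g_{s,j}(y))$ on $(L\times L,p_{ij})^R$.

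Let $\Pi$ be the Euclidean projection onto $\Delta$. Given the vectors $Z_r$, label each vertex $i$ of $H$ independently according to $\Pi(Y_i)$. Vertex $i$ receives label $a$ with probability $\E[\Pi(Y_i)_a]$. Since $H$ has no loops, an edge $(i,j)$ receives labels $(a,b)$ with probability $\E[\Pi(Y_i)_a\Pi(Y_j)_b]$.

The functions $\Pi(\cdot)_a$ and $\Pi(\cdot)_a\Pi(\cdot)_b$ are $1$-Lipschitz and $2$-Lipschitz respectively, and $\Pi$ is the identity on $\Delta$. By Lemma~\ref{lem:inv}, the profile of this mixture is within distance $k\zeta+2k^2\zeta\le3\eps$ of $(X_s,m_s)$.

Finally, average over $s$, using an arbitrary labeling of $H$ for each influential $s$. Any two profiles are at distance at most $4$, so the total error is at most $3\eps+4\eps$.
\end{proof}

\paragraph{Removing the Weights:} The definition of $G_1$ uses finitely many real constants, none of which depend on the game. We replace them by rational approximations that move every profile by at most $\eps$. It remains to pass to an unweighted graph.

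\begin{lemma}\label{lem:unweight}
Fix $k$ and $\eps$. From a loopless instance $G_1$ with rational data, one can construct in polynomial time an unweighted simple graph $G_3$ such that, for every label set $L'$ of size at most $k$:
\begin{itemize}
\item[a)] The profile of each labeling of $G_1$ is within distance $6\eps$ of the profile of some labeling of $G_3$.
\item[b)] Each profile in $P_{L'}(G_3)$ is within distance $6\eps$ of $P_{L'}(G_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We twice replace every vertex by a cloud. In both steps, a labeling of the new instance defines a mixture for the old one, in which each vertex independently takes the label of a uniformly random member of its cloud. We bound the distance between the profiles of the labeling and of this mixture. That proves (b), and (a) is the case of labelings that are constant on clouds.

Let $G_1$ have $n_1$ vertices. Replace a vertex of mass $\mu_z$ by $1+\lfloor\mu_zn_1/\eps\rfloor$ copies, and spread the weight of each edge evenly over the pairs of copies. Give the resulting instance $G_2$ uniform masses. The masses of the clouds are within $2\eps$ in $\ell_1$ of the old masses, and the edge statistics agree exactly. This step therefore costs at most $2\eps$.

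Let $G_2$ have $n_2$ vertices and weights $w_{zz'}$. Choose a prime $p\ge\max(n_2^2,k^2)/\eps$ of polynomial size. For each pair of vertices, choose a set $A_{zz'}=A_{z'z}\subseteq\F_p$ of size $\lfloor pw_{zz'}\rfloor$. The graph $G_3$ has vertices $(z,y)$ with $y\in\F_p^4$, and it joins $(z,y)$ to $(z',y')$ when $y\cdot y'\in A_{zz'}$.

Let $U,U'\subseteq\F_p^4$. For each nontrivial additive character $\chi$ of $\F_p$, the matrix $(\chi(y\cdot y'))_{y,y'}$ has orthogonal rows of length $p^2$. Hence $|\sum_{y\in U,y'\in U'}\chi(y\cdot y')|\le p^6$. Expanding the condition $y\cdot y'=c$ in characters, for each $c\in A_{zz'}$, shows that the number $e$ of edges between $\{z\}\times U$ and $\{z'\}\times U'$ satisfies
\[
\left|\frac e{p^8}-\frac{|A_{zz'}|}p\cdot\frac{|U|}{p^4}\cdot\frac{|U'|}{p^4}\right|\le\frac{|A_{zz'}|}{p^2}\le\frac{w_{zz'}}p.
\]
Apply this to the label classes within the clouds, and sum over all ordered pairs of clouds and of labels. The matrix of edge counts between labels, divided by $p^8$, is within $(k^2+n_2^2)/p\le2\eps$ in $\ell_1$ of the edge statistics of the mixture. Normalizing it to total one at most doubles this error. The masses agree exactly, so this step costs at most $4\eps$.
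\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $G_3$ have $N$ vertices, and let $G$ consist of $N$ disjoint copies of it. The profile of a labeling of $G$ is the average of its profiles on the copies, so $P_{L'}(G)=P_{L'}(G_3)$ for every $L'$.

\textbf{YES case:} Lemmas~\ref{lem:yes} and~\ref{lem:unweight}(a) give a labeling of $G_3$ of value at least $\SDP(H)-O(\eps)$. Using it on every copy gives a labeling of $G$ with the same profile, and hence a tree of at least this value.

\textbf{NO case:} By Lemma~\ref{lem:coarse}, some skeleton with at most $k$ labels has a profile in $P_{L'}(G)$ of value at least $\MIX(G)-\eps$. By Lemmas~\ref{lem:unweight}(b) and~\ref{lem:no}, this profile is within distance $O(\eps)$ of $P_{L'}(H)$. The value is $1$-Lipschitz, so $\MIX(G)\le\MIX(H)+O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (a) follows from Theorem~\ref{th:alg} and~\eqref{eq:chain}, and computability is Lemma~\ref{lem:compute}. For part (b), apply Theorem~\ref{th:hard} to an instance $H$ with $\MIX(H)/\SDP(H)$ close to $\alpha^*$. Since $\SDP(H)\ge\frac12$, the additive errors change the ratio by an arbitrarily small amount.
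\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:copies}]
We have $\OPT(kG)\le\MIX(kG)=\MIX(G)$. The partition of $kG$ into its copies has defect $1/k$, so Lemma~\ref{lem:glue} gives $\OPT(kG)\ge\MIX(G)-1/k$. The limit therefore equals $\MIX(G)$. It lies between $\alpha^*\SDP(G)$ and $\SDP(G)$, and Lemma~\ref{lem:solve} computes $\SDP(G)\ge\frac12$ within any fixed additive error. Hardness follows as for Theorem~\ref{th:main}(b), because both cases of Theorem~\ref{th:hard} also bound $\MIX(G)$.
\end{proof}

\section{Inapproximability from the Five-Cycle}\label{sec:c5}

In this section $H$ is the five-cycle with uniform weights and masses. Theorem~\ref{th:c5} follows by dividing the two bounds below.

\begin{lemma}
$\SDP(H)\ge\frac75-\frac1{\sqrt5}$ and $\MIX(H)\le\frac{23}{25}$.
\end{lemma}

\begin{proof}
For the first bound, take the skeleton that splits label $1$ from labels $2$ and $3$ at the root. Label $1$ will play the role of an independent set of density $p=1/\sqrt5$, as in Lov\'asz's vectors for the five-cycle~\cite{Lov79}.

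Let $\by_i$ be unit vectors in a plane, with consecutive inner products $\cos\frac{4\pi}5=-\frac p{1-p}$. In an orthogonal space, let $\bz_i$ be unit vectors with consecutive inner products $-\frac{1-2p}{1-p}$. These exist because this number lies between $\cos\frac{4\pi}5$ and $1$, so we can average the Gram matrix of the $\by_i$ with the all-ones matrix. With $\bv_0$ orthogonal to both spaces, put
\[
\bv_{i,1}=p\bv_0+\sqrt{p(1-p)}\,\by_i,\qquad
\bv_{i,2},\ \bv_{i,3}=\tfrac12\big(\bv_0-\bv_{i,1}\pm\sqrt{1-p}\,\bz_i\big).
\]
These vectors satisfy~\eqref{eq:vertex}. On each edge, $p_{ij}$ is zero on the diagonal, equals $p/2$ on the four other pairs that contain label $1$, and equals $(1-2p)/2$ on $(2,3)$ and $(3,2)$. So~\eqref{eq:edge} holds, and the value is $2p+(1-2p)(1-p)=\frac75-\frac1{\sqrt5}$.

For the second bound, fix a skeleton $S$ and a profile $(X,m)\in P_L(H)$. Identify each node with the set $A$ of labels below it, and write $e(A)=X(A\times A)$. Any $r$ vertices of the five-cycle span at least $r-2$ edges and at least $2r-5$ edges. These bounds are linear, so they pass to mixtures:
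\begin{equation}\label{eq:iso}
e(A)\ge\max\big\{0,\ m(A)-\tfrac25,\ 2m(A)-1\big\}.
\end{equation}
Let $U$ be the deepest node of mass above $\frac35$, and let $t=1-m(U)<\frac25$. If $U$ is a leaf, then $1-F_S(X,m)\ge e(U)>\frac15$ and we are done. Otherwise its children have masses $a\le b\le\frac35$, with $a+b=1-t$. Every pair of labels inside $U$ falls short of payoff $1$ by at least $t$. A pair inside one child also loses the mass of the other child. By~\eqref{eq:iso},
\[
1-F_S(X,m)\ \ge\ t(1-2t)+\lambda,\qquad\text{where }\ \lambda=a\big(b-\tfrac25\big)_++b\big(a-\tfrac25\big)_+ .
\]
We check that the right side is at least $\frac2{25}$.
\begin{itemize}
\item If $\frac1{10}\le t<\frac25$, then already $t(1-2t)\ge\frac2{25}$.
\item If $t<\frac1{10}$, then $t(1-2t)\ge\frac45t$ and $\frac25-t\le a\le\frac{1-t}2$. For $a\le\frac25$, the function $\lambda=a(\frac35-t-a)$ is concave in $a$, with endpoint values $\frac2{25}-\frac15t$ and $\frac2{25}-\frac25t$. For $a\ge\frac25$, the function $\lambda=2ab-\frac25(1-t)$ is increasing in $a$. Hence $\lambda\ge\frac2{25}-\frac25t$ throughout, and the sum is at least $\frac2{25}$.\qedhere
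\end{itemize}
\end{proof}

\end{document}
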